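\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\lme}{lme}
\DeclareMathOperator{\soft}{softmax}
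\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\allowdisplaybreaks

\title{State Coverage Suffices for Global Optimality\\ in Multi-Agent Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cooperative Markov game, agents who choose their actions in sequence can reach a globally optimal policy through local updates. The guarantee of Zhao, Yang, Wang and Lee for log-linear policies depends on density ratios over joint actions, which are exponential in the number of agents $N$ whenever the optimal policy is deterministic. We remove these ratios. We first prove a temperature-averaging lemma: if the localized action values of log-linear policies are nearly linear, then so are the optimal KL-regularized values. This leads to an algorithm in which each agent solves least-squares problems in its own features. After $K$ iterations of $T$ episodes, its last iterate is a stationary log-linear policy with error of order $\gamma^K+T^{-1/2}$, up to approximation error. Samples and running time are polynomial in $N$, and only a density ratio over states remains. No resets or maximization oracle are used, and nothing is assumed about policies outside the log-linear class. In exchange, approximation error is measured uniformly, and we show that on-policy error cannot suffice. We also give an off-policy version.
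\end{abstract}

\section{Introduction}

Policy optimization is a standard tool in cooperative multi-agent reinforcement learning (MARL). Its appeal is that each agent improves a small policy of its own, so that nobody has to search the $|\cA|^N$ joint actions. Independent updates, however, can stop at a poor equilibrium.

Zhao, Yang, Wang and Lee \cite{zhao} avoid such equilibria by letting each agent condition on the actions of its predecessors. Their main result \cite[Theorem~4.5]{zhao} concerns a multi-agent PPO algorithm with log-linear policies. With critics bounded by $1/(1-\gamma)$, it bounds the gap to the global optimum by
\begin{equation}\label{eq:old}
O\Bigg(\frac{\sqrt N}{(1-\gamma)^2}\sqrt{\frac{N\log|\cA|+\sum_{m=1}^N\sum_{k=0}^{K-1}C_k^m e_k^m}{K}}\Bigg).
\end{equation}
Here $e_k^m$ collects the errors of agent $m$ in iteration $k$, including a term $T^{-1/4}$ from $T$ samples. The coefficient $C_k^m$ is the $L_2$ norm of the density ratio between the optimal and the current law of $(s,a^1,\dots,a^m)$.

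The number of joint actions is still present in \eqref{eq:old}. The algorithm starts from the uniform policy, so $C_0^N\ge|\cA|^{N/2}$ whenever the optimal policy is deterministic. A sharper analysis cannot remove this factor: with rollout critics, the algorithm needs $\Omega(|\cA|^N)$ samples on a game with one state and one feature (Proposition~\ref{prop:lower}). This leaves a question.
\begin{center}
\emph{Can local updates of log-linear policies reach the global optimum with samples and time\\ polynomial in the number of agents, when nothing covers the optimal joint actions?}
\end{center}

We show that they can, provided the features approximate the localized action values of log-linear policies uniformly (Assumption~\ref{ass:main}).

\paragraph{Our contributions.}
First, we prove that linearity of the ordinary values of log-linear policies implies linearity of the optimal KL-regularized values, at every temperature (Lemma~\ref{lem:temp}). Errors add up along the sequence of agents and do not multiply. This lets us explore without assuming that \emph{all} policies have linear values, which for conditional policies can require exponentially many features.

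Second, we give a polynomial-time algorithm whose last iterate satisfies
\[
J(\pi_*)-\E J(\pi_K)\le\frac{\gamma^K}{1-\gamma}+\tO\bigg(\frac{C\,N^{7/2}d^{2}}{(1-\gamma)^3\sqrt T}+\frac{N^4d^{3/2}\zeta}{(1-\gamma)^2}\bigg)
\]
(Theorem~\ref{thm:main}). Here $d$ is the feature dimension and $\zeta$ is the approximation error. The constant $C$ bounds only the state ratio $C_k^0$, which is at most every coefficient in \eqref{eq:old}. Table~\ref{tab} compares the two guarantees. Our approximation assumption is stronger than the one behind \eqref{eq:old}, and our bound depends on $d$. We prove that some strengthening, and some dependence on $d$, are unavoidable for every algorithm.

Third, we extend the result to states drawn from a fixed distribution, which needs to cover only the states of one optimal policy (Theorem~\ref{thm:off}).

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
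 & \cite[Theorem 4.5]{zhao} & Theorem~\ref{thm:main}\\
\midrule
Density ratios & states and joint actions & states\\
Iterations & $\tO(N^2(1-\gamma)^{-4}\eps^{-2})$ & $(1-\gamma)^{-1}\log\frac{2}{(1-\gamma)\eps}$\\
Samples, in terms of $N$ & exponential & $\tO(N^7)$\\
Samples, in terms of $\eps$ & $O(\eps^{-10})$ & $\tO(\eps^{-2})$\\
Output & random iterate & last iterate\\
Approximation error & on-policy mean square & uniform over the log-linear class\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\eps$ with zero approximation error and a deterministic optimal policy.}\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} contains the algorithm and the main theorem, and Section~\ref{sec:off} the off-policy version. Section~\ref{sec:con} concludes. The solver and the proofs are in the appendices.

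\section{Related Work}\label{sec:related}

\paragraph{Policy optimization.}
For one agent, the sublinear rates of \cite{agarwal,liu} were improved to geometric rates, first for tabular policies \cite{lan,xiao} and then for log-linear ones \cite{alfano,yuan}. The log-linear results require density ratios or relative condition numbers over state-action pairs. One can apply them to a game by unfolding each time step into $N$ decisions \cite{bertsekas}, but these quantities are then exponential in $N$ in the game of Proposition~\ref{prop:lower}(b). Optimistic actor-critic methods avoid such conditions when the model is a linear MDP \cite{lin}.

\paragraph{Policy optimization for MARL.}
Sequential updates with monotone improvement appear in \cite{kuba}. We take the model, the policy class and the objective from \cite{zhao}. Tkachuk et al.\ \cite{tkachuk} obtain global optimality with complexity polynomial in $N$ and no density ratio. They assume linear values for all policies, a simulator that can reset to visited states, and either a maximization oracle over joint actions or additive features.

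\paragraph{Exploration with linear values.}
When all policies have linear values, efficient learning is known with resets \cite{yin}, and sample-efficient learning without them \cite{weisz}. Ke, Zhang and Wang \cite{ke} give a polynomial-time method without resets for deterministic transitions. These analyses apply linearity to policies pieced together from different rules on different states, which are not log-linear. Polynomial-time methods also exist under linear Bellman completeness \cite{fan,mro}, which constrains the backup of every linear function. Our assumption concerns only the game's own action values. Unlike these works, we keep a state coverage condition.

\paragraph{KL-regularized exploration.}
The work closest to our solver is that of Foster, Mhammedi and Rohatgi \cite{foster}. They \emph{assume} that the optimal KL-regularized values are linear and learn efficiently with resets. From them we take the idea that regularization makes errors at later decisions enter to second order. Updating only the last uncertain decision is an idea of \cite{ke}. Keeping one data set per accuracy level goes back to \cite{auer} and is also used in \cite{ke}. We add three things: the derivation of regularized linearity from ordinary linearity on the log-linear class, the pooling of all temperatures into one log-linear policy, and an outer loop that needs only $C_k^0$.

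\section{Preliminaries}\label{sec:prelim}

\subsection{Setup and Notations}

\paragraph{Setup.}
The game has $N$ agents, a finite state space $\cS$, and a finite action set $\cA$ for each agent, with $|\cA|\ge2$. The transition kernel is $P(\cdot|s,\ba)$, the common reward is $r(s,\ba)\in[0,1]$, and the discount is $\gamma\in[0,1)$. Put
\[
B=\frac1{1-\gamma},\qquad H=N\log|\cA|.
\]
A joint policy $\pi$ has values $V_\pi,Q_\pi\in[0,B]$ and state kernel $P_\pi$. We fix a stationary distribution $\nu_\pi$ of $P_\pi$. Let $\pi_*$ be optimal at every state and let $\nu_*=\nu_{\pi_*}$. As in \cite{liu,zhao}, the objective is $J(\pi)=\E_{s\sim\nu_*}V_\pi(s)$.

\paragraph{Notations.}
Agent $m$ acts at a \emph{prefix} $x=(s,a^1,\dots,a^{m-1})\in\cX_m:=\cS\times\cA^{m-1}$. Appending an action gives $xa\in\cX_{m+1}$, and $\cX_{N+1}$ consists of the pairs $(s,\ba)$. For a function $g$ on prefixes, $g(x\,\cdot)$ is the vector $(g(xa))_{a\in\cA}$.

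For $f:\cX_{N+1}\to\R$, let $f_\pi(x)$ be the mean of $f$ when the remaining agents complete $x$ according to $\pi$. The localized action value $Q_\pi^{1:m}$ of \cite{zhao} is the restriction of $(Q_\pi)_\pi$ to $\cX_{m+1}$. We write $\spn(q)=\max_aq_a-\min_aq_a$, $\|g\|_{2,\nu}^2=\E_\nu g^2$ and $\|w\|_\Lambda^2=w^\top\Lambda w$. The symbol $\tO$ hides polylogarithmic factors.

\paragraph{Parametrization.}
We are given features $\phi(x,a)\in\R^d$ with $\|\phi(x,a)\|_2\le1$. Let $\Phi(x)w=(\phi(x,a)^\top w)_{a\in\cA}$. For $\theta=(\theta^1,\dots,\theta^N)$, the log-linear policy is
\[
\pi_\theta(\cdot|x)=\soft(\Phi(x)\theta^m),\qquad x\in\cX_m.
\]

\paragraph{Sampling.}
In an \emph{episode}, the learner names a log-linear policy $\pi$, receives $s\sim\nu_\pi$, and may play one trajectory from $s$. It cannot reset to a visited state. This is the access used in \cite[Section~4]{zhao} with rollout critics, except that the learner is free to choose the actions. Since the features are known, completing a prefix under a log-linear policy is a computation that does not involve the environment. We call this \emph{simulation}.

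\subsection{KL-regularized improvement}

Let $f:\cX_{N+1}\to[0,B]$ and $\tau>0$, and put $\lme_\tau(q)=\tau\log(|\cA|^{-1}\sum_ae^{q_a/\tau})$. Define the best value $F$ and the \emph{soft value} $U_\tau$ by $F=U_\tau=f$ on $\cX_{N+1}$ and
\[
F(x)=\max_aF(xa),\qquad U_\tau(x)=\lme_\tau(U_\tau(x\,\cdot)).
\]
Thus $U_\tau$ is the best value when each remaining agent pays $\tau$ times its KL divergence from the uniform distribution. By induction,
\begin{equation}\label{eq:FU}
F-\tau H\le U_\tau\le F.
\end{equation}
We measure how far $\pi$ is from maximizing $f$ over joint actions by
\[
g_{f,\pi}(s)=F(s)-f_\pi(s)\in[0,B].
\]

\section{Exploratory Multi-Agent Policy Optimization}\label{sec:main}

Fix $W>0$ and $\zeta\ge0$, both known to the learner.

\begin{definition}\label{def:rep}
A function $f:\cX_{N+1}\to[0,B]$ is \emph{representable} if for every $\theta'$ and every agent $m$ there is a $w$ with $\|w\|_2\le W$ and
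\[
\spn\big(f_{\pi_{\theta'}}(x\,\cdot)-\Phi(x)w\big)\le\zeta\qquad\text{for all }x\in\cX_m.
\]
\end{definition}

The span ignores any baseline that depends on $x$, so only advantages have to be nearly linear. The definition does not mention regularization, yet it controls the soft values.

\begin{lemma}[Temperature averaging]\label{lem:temp}
Let $f$ be representable and $\tau>0$. There are $w^1,\dots,w^N$ of norm at most $W$ such that
\[
\spn\big(U_\tau(x\,\cdot)-\Phi(x)w^m\big)\le2N\zeta\qquad\text{for all $m$ and all }x\in\cX_m.
\]
\end{lemma}

The proof rests on the thermodynamic integration identity (see \cite{gelman})
\begin{equation}\label{eq:thermo}
\lme_\tau(q)=\int_0^1\big\langle\soft(tq/\tau),q\big\rangle\,dt .
\end{equation}
It writes a regularized value as an average of ordinary values. A related representation with one state-dependent temperature appears in \cite{asadi}. In \eqref{eq:thermo} the law of $t$ does not depend on the prefix, so every policy in the average is log-linear.

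\subsection{Policy Improvement and Evaluation}

\paragraph{Policy Improvement.}
Iteration $k$ looks for a log-linear policy that nearly maximizes $f=Q_{\pi_k}$. Each agent fits the vector of Lemma~\ref{lem:temp} by regression. Its labels depend on the current policies of the later agents and are therefore biased. The bias is a sum of KL divergences, so it is quadratic in their errors.

The solver finds an uncertain prefix by simulation. It then moves to later uncertain prefixes until the agents after the current one are reliable, and spends one trajectory there. It does this at several temperatures and pools the regressions. Algorithm~\ref{alg:solver} in Appendix~\ref{app:solver} gives the details.

\begin{proposition}\label{prop:solver}
Let $f$ be representable and $T\ge2$. Suppose that playing $\ba$ at $s$ returns a value in $[0,B]$ with conditional mean $f(s,\ba)$. Suppose also that the state of episode $t$ has a law $\nu_{(t)}$ determined by the earlier episodes. Algorithm~\ref{alg:solver} returns the candidate $\pi_{(t)}$ of a uniformly random episode $t$, and
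\[
\E\,\big\|(g_{f,\pi_{(t)}}-\eps_0)_+\big\|_{2,\nu_{(t)}}^2\le\eps_1^2,
\]
where the numbers $\eps_0,\eps_1$ are given in \eqref{eq:eps} and satisfy
\[
\eps_1=\tO\big(BN^{7/2}d^2/\sqrt T\big),\qquad\eps_0\le\eps_1+\tO\big(N^4d^{3/2}\zeta\big).
\]
The running time is polynomial in $N,|\cA|,d,T$ and $\log(2+W)$.
\end{proposition}

\paragraph{Policy Evaluation.}
To estimate $Q_\pi(s,\ba)$, draw $j\ge0$ with probability $(1-\gamma)\gamma^j$. Play $\ba$, follow $\pi$, and return $B$ times the reward at time $j$. The estimate is unbiased, lies in $[0,B]$, and takes $B$ steps on average. We need no critic oracle, only the following property of the features.

\begin{assumption}\label{ass:main}
$Q_{\pi_\theta}$ is representable for every $\theta$.
\end{assumption}

For $\theta'=\theta$ in Definition~\ref{def:rep}, this asks that $Q^{1:m}_{\pi_\theta}$ be nearly linear. That is a uniform version of a small $\epsilon_{approx}$ in \cite[Theorem~4.5]{zhao}. We also allow the later agents to use other parameters $\theta'$ during the first time step. Section~\ref{sec:compare} discusses this.

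\paragraph{Algorithm.}
Algorithm~\ref{alg:main} repeats the improvement step. States are drawn from the stationary distribution of the solver's \emph{current candidate}. Each new policy is therefore accurate under its own stationary distribution, which is what makes full-size steps safe.

\begin{algorithm}[h]
\caption{Exploratory Multi-Agent Policy Optimization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Iterations $K$, episodes per iteration $T$, bounds $W$ and $\zeta$.
\ENSURE The log-linear policy $\pi_K$.
\STATE Let $\pi_0$ be uniform.
\FOR{$k=0,\dots,K-1$}
\STATE Run Algorithm~\ref{alg:solver} with $f=Q_{\pi_k}$, estimated by rollouts, and with $\nu_{(t)}=\nu_{\pi_{(t)}}$.
\STATE Let $\pi_{k+1}$ be its output.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{definition}
Let $\nu_k=\nu_{\pi_k}$, and let $\nu\pi^{1:m}$ denote the law of $(s,a^1,\dots,a^m)$ under $s\sim\nu$ and $\pi$. For $0\le m\le N$ put
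\[
C_k^m=\bigg\|\frac{d(\nu_*\pi_*^{1:m})}{d(\nu_k\pi_k^{1:m})}\bigg\|_{2,\nu_k\pi_k^{1:m}},\qquad\text{so that}\qquad C_k^0=\bigg\|\frac{d\nu_*}{d\nu_k}\bigg\|_{2,\nu_k}.
\]
\end{definition}

These are the coefficients called $\phi_k^m$ in \cite{zhao}. Jensen's inequality gives $1\le C_k^0\le\dots\le C_k^N$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $T\ge2$, and suppose that $\E(C_k^0)^2\le C^2$ for $1\le k\le K$. The output of Algorithm~\ref{alg:main} satisfies
\begin{align*}
J(\pi_*)-\E J(\pi_K)&\le\frac{\gamma^K}{1-\gamma}+\frac{\eps_0+C\eps_1}{(1-\gamma)^2}\\
&\le\frac{\gamma^K}{1-\gamma}+\tO\bigg(\frac{C\,N^{7/2}d^2}{(1-\gamma)^3\sqrt T}+\frac{N^4d^{3/2}\zeta}{(1-\gamma)^2}\bigg).
\end{align*}
The expected running time is polynomial in $N,|\cA|,d,B,K,T$ and $\log(2+W)$.
\end{theorem}

Time is counted in arithmetic operations, feature evaluations and calls to the environment. When $\zeta=0$, an expected gap of $\eps$ is reached after $K=\lceil B\log(2B/\eps)\rceil$ iterations and
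\[
KT=\tO\bigg(\frac{C^2N^7d^4}{(1-\gamma)^7\eps^2}\bigg)
\]
episodes. This count does not depend on $|\cS|$ and is polylogarithmic in $|\cA|$.

The constant $C$ need not grow with $N$. For example, suppose that any two next-state distributions have density ratio at most $\kappa$. Then $\nu_*\le\kappa\nu_k$, and we may take $C=\sqrt\kappa$.

\subsection{Comparison with On-Policy Learning}\label{sec:compare}

\paragraph{Lower bounds.}
For $\ba_*\in\cA^N$, the \emph{lock game} has one state, $\gamma=0$, and reward $\mathbf 1\{\ba=\ba_*\}$. Its optimal value is $1$, and $C=1$.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] In any game, if $\pi_*$ is deterministic and $\pi_0$ is uniform, then $C_0^N=|\cA|^{N/2}C_0^0$.
\item[(b)] The lock game has features that satisfy Assumption~\ref{ass:main} with $d=W=1$ and $\zeta=0$. Run Algorithm~1 of \cite{zhao} on it with any step sizes, and with critic values averaged from on-policy rollouts, $n$ in total. It returns the uniform policy with probability at least $1-n|\cA|^{-N}$.
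\item[(c)] Suppose the features do not depend on $\ba_*$. For every algorithm that plays at most $n$ joint actions, there is an $\ba_*$ for which the output has expected value at most $(n+1)|\cA|^{-N}$. This applies to:
\begin{itemize}
\item $\phi\equiv0$, which fits every $Q^{1:m}_{\pi_\theta}$ with on-policy root mean square error at most $|\cA|^{-N/2}$;
\item one-hot features with $d=|\cA|^N$, which satisfy Assumption~\ref{ass:main} with $W=1$ and $\zeta=0$.
\end{itemize}
\end{enumerate}
\end{proposition}

Part (b) separates the two algorithms exponentially. Part (c) shows that a polynomial bound without joint-action ratios can neither rely on on-policy error alone nor be free of the dimension.

\paragraph{Scope of the assumption.}
Suppose that $\gamma=0$ or that transitions do not depend on actions. Then $Q_{\pi_\theta}-Q_{\pi_{\theta'}}$ is a function of $s$, so the case $\theta'=\theta$ already gives all of Assumption~\ref{ass:main}.

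In general, the assumption follows from the realizability and completeness conditions of \cite[Appendix~C]{zhao}, imposed pointwise for all log-linear policies. Indeed, their operator $\cT_\pi^{1:m}$, for the policy with parameters $(\theta^1,\dots,\theta^m,\theta'^{\,m+1},\dots,\theta'^{\,N})$, maps $Q^{1:m}_{\pi_\theta}$ to $(Q_{\pi_\theta})_{\pi_{\theta'}}$ on $\cX_{m+1}$.

The following two families satisfy the assumption with $\zeta=0$.
\begin{itemize}
\item \emph{Running summaries.} Let $z_1$ be a function of $s$ and let $z_{m+1}$ be a function of $(z_m,a^m)$, each with at most $n_0$ values. Suppose that $r$ and $P$ depend on $(s,\ba)$ only through $z_{N+1}$, and use one-hot features of $(z_m,a^m)$. Every function in Definition~\ref{def:rep} then depends only on $(z_m,a^m)$, so $d=n_0|\cA|$ and $W=B\sqrt d$ suffice. Counts and parities of binary actions are such summaries.
\item \emph{Additive games.} Suppose that $r$ and each $P(s'|\cdot)$ have the form $\sum_m\varphi_m(s,a^m)^\top v_m$, and put $\phi(x,a)=\varphi_m(s,a)$ on $\cX_m$. Log-linear policies then ignore earlier actions, so the other agents contribute only a baseline.
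\end{itemize}

Linearity for \emph{all} conditional policies is far more demanding. Take one state, $\gamma=0$, $\cA=\{0,1\}$ and $r=a^N$, which is an additive game with $d=1$. As $\pi$ ranges over all policies, $Q_\pi^{1:N-1}$ ranges over a set containing every Boolean function of $N-1$ bits. Exact all-policy linearity therefore needs $d\ge2^{N-1}$.

\section{Off-Policy Learning with State Coverage}\label{sec:off}

As in \cite[Section~5]{zhao}, we now fix an initial state $s_0$, and every episode starts from a fixed state distribution $\mu$. Let $\rho_j$ be the law of the state at time $j$ under $\pi_*$ started at $s_0$. Put
\[
d_*=(1-\gamma)\sum_{j\ge0}\gamma^j\rho_j,\qquad C_\mu=\|d_*/\mu\|_{2,\mu}.
\]

\paragraph{Algorithm.}
We use the solver inside policy search by dynamic programming \cite{bagnell,scherrer}. Let $\sigma_0$ be the uniform policy. Given $\sigma_k$, run Algorithm~\ref{alg:solver} with $f=Q_{\sigma_k}$ and $\nu_{(t)}=\mu$, and call its output $\pi_{k+1}$. Here $Q_\sigma(s,\ba)$ is the value of playing $\ba$ and then starting $\sigma$. The time-varying policy $\sigma_{k+1}$ plays $\pi_{k+1}$ for one step and then starts $\sigma_k$.

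\begin{theorem}\label{thm:off}
Suppose that $Q_\sigma$ is representable whenever $\sigma$ plays finitely many log-linear policies and then the uniform one. For $T\ge2$,
\[
V_{\pi_*}(s_0)-\E V_{\sigma_K}(s_0)\le\frac{\gamma^K+\eps_0+C_\mu\sqrt K\,\eps_1}{1-\gamma}.
\]
When $\zeta=0$, an expected gap of $\eps$ is reached with $\tO\big(C_\mu^2N^7d^4(1-\gamma)^{-6}\eps^{-2}\big)$ episodes.
\end{theorem}

Theorem~5.5 of \cite{zhao} has statistical error $n^{-1/3}$ and needs a data distribution that covers the optimal actions as well as the optimal states. Theorem~\ref{thm:off} has a square-root rate and needs no action coverage. It does not contain that theorem, which uses one-step samples, returns a stationary policy, and measures coverage through Bellman residuals.

\section{Conclusion}\label{sec:con}

Under a uniform approximation assumption on the log-linear class, local least-squares updates find a globally near-optimal joint policy with samples and time polynomial in the number of agents. Only states need to be covered. We do not claim that the exponents of $N$, $d$ and $1/(1-\gamma)$ are optimal. We also do not know whether the case $\theta'=\theta$ of Assumption~\ref{ass:main} suffices for polynomial time in every game.

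\appendix

\section{Sub-problem Solver for Section~\ref{sec:main}}\label{app:solver}

\paragraph{Parameters.}
Put $\lambda=B^2/W^2$ and $\Gamma=d\log(1+4T/\lambda)+2\log(NT^2)$. For each \emph{scale} $\ell\ge1$ put
\[
\tau_\ell=\frac{2^{1-\ell}B}{H},\qquad u_\ell=\frac{\tau_\ell}{16N\Gamma B},\qquad M_\ell=\bigg\lceil\frac{16\log(2NT^2)}{u_\ell}\bigg\rceil .
\]
Since $T\ge2$, we have $\Gamma\ge1$, $H\Gamma\ge1$ and $u_\ell\le1$. Let $L$ be the largest $\ell\ge1$ with
\begin{equation}\label{eq:L}
\tau_\ell\ge\max\big\{256N^2\Gamma\zeta,\ B/(H\sqrt T)\big\}.
\end{equation}
Then $L\le1+\frac12\log_2T\le T$. The errors in Proposition~\ref{prop:solver} are
\begin{equation}\label{eq:eps}
\eps_0=10NH\sqrt{L\Gamma}\,\tau_L,\qquad\eps_1=\frac{410\,LN^{5/2}H\Gamma^2B}{\sqrt T}.
\end{equation}
By maximality, $\tau_L$ is less than twice the right side of \eqref{eq:L}. Hence $\eps_0\le\eps_1+5120N^3H\sqrt L\,\Gamma^{3/2}\zeta$, which gives the orders stated in the proposition.

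If no $\ell$ satisfies \eqref{eq:L}, then $B<256N^2H\Gamma\zeta$. In that case we return the uniform policy and set $\eps_0=B$ and $\eps_1=0$, and the proposition is trivial. We exclude this case from now on.

\paragraph{Stored quantities.}
For each scale $\ell\le L$ and agent $m$, the solver keeps a matrix $\Lambda_\ell^m$ and a vector $v_\ell^m$. They define
\[
\hat w_\ell^m=(\Lambda_\ell^m)^{-1}v_\ell^m,\qquad\bar\Lambda^m=\sum_{\ell\le L}\Lambda_\ell^m,\qquad\bar w^m=(\bar\Lambda^m)^{-1}\sum_{\ell\le L}v_\ell^m.
\]
Let $\hat\pi_\ell$ be the log-linear policy with parameters $(\hat w_\ell^m/\tau_\ell)_m$. A prefix $x\in\cX_m$ with $m\le N$ is \emph{$\ell$-known} if
\begin{equation}\label{eq:known}
\|\phi(x,a)-\phi(x,a')\|_{(\Lambda_\ell^m)^{-1}}\le u_\ell\qquad\text{for all }a,a'\in\cA,
\end{equation}
and \emph{$\ell$-unknown} otherwise. A completion of a prefix $z$ \emph{escapes} if it passes through an $\ell$-unknown prefix, $z$ itself included. Elements of $\cX_{N+1}$ are never unknown.

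\begin{algorithm}[h]
\caption{Policy Improvement Solver}\label{alg:solver}
\begin{algorithmic}[1]
\REQUIRE Noisy evaluations of $f$, a rule for the state laws $\nu_{(t)}$, and $T,W,\zeta$.
\ENSURE $\pi_{(t)}$ for a uniformly random $t\in\{1,\dots,T\}$.
\STATE Set $\Lambda_\ell^m=\lambda I$ and $v_\ell^m=0$ for all $\ell,m$.
\FOR{$t=1,\dots,T$}
\STATE Let $\pi_{(t)}$ be the log-linear policy with parameters $(\bar w^m/\tau_L)_m$.
\STATE Receive $s_t\sim\nu_{(t)}$ and simulate $\ba_t\sim\pi_{(t)}(\cdot|s_t)$.
\IF{some prefix of $(s_t,\ba_t)$ is unknown at some scale}
\STATE Let $\ell$ be the smallest such scale, and $x$ an $\ell$-unknown prefix of $(s_t,\ba_t)$.
\REPEAT
\STATE Choose a pair $(a_+,a_-)$ that violates \eqref{eq:known} at $x$.
\STATE Simulate $M_\ell$ completions of $xa_+$ and $M_\ell$ completions of $xa_-$ under $\hat\pi_\ell$.
\STATE If one of them escapes, replace $x$ by an $\ell$-unknown prefix at which it escapes.
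\UNTIL{none of the $2M_\ell$ completions escapes}
\STATE Let $m$ be the agent acting at $x$, and let $\psi=\phi(x,a_+)-\phi(x,a_-)$.
\STATE Draw a uniform sign $\xi$. Simulate a fresh completion $xa_\xi=x_{m+1},\dots,x_{N+1}$ under $\hat\pi_\ell$.
\STATE Play the joint action in $x_{N+1}$ and observe the estimate $y$ of $f(x_{N+1})$.
\STATE Set $Y=2\xi\big(y-\tau_\ell\sum_{j=m+1}^N\KL(\hat\pi_\ell(\cdot|x_j)\,\|\,\unif)\big)$.
\STATE Update $\Lambda_\ell^m\leftarrow\Lambda_\ell^m+\psi\psi^\top$ and $v_\ell^m\leftarrow v_\ell^m+Y\psi$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Running time.}
Each replacement lengthens $x$, so the inner loop runs at most $N$ times. An episode therefore needs $O(N^2M_L+NL)$ tests of \eqref{eq:known}, each costing $O(|\cA|^2d^2)$, and $O(NL)$ matrix inversions. By \eqref{eq:L}, $M_L=\tO(N^2d\sqrt T)$. This proves the time bounds in Proposition~\ref{prop:solver} and Theorem~\ref{thm:main}.

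\begin{remark}
We always have $\|\bar w^m\|_2\le4BT/\lambda$, and the proof of Lemma~\ref{lem:temp} uses parameters of norm at most $W/\tau$. Assumption~\ref{ass:main} is therefore needed only for parameters whose blocks have norm at most $\max\{W,4BT/\lambda\}/\tau_L$, which is polynomial in the problem size.
\end{remark}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Temperature averaging}

\begin{proof}[Proof of Lemma~\ref{lem:temp}]
We have $\lme_\tau(0)=0$ and $\frac{d}{dt}\lme_\tau(tq)=\langle\soft(tq/\tau),q\rangle$, which gives \eqref{eq:thermo}. Also, $\lme_\tau$ is monotone and commutes with adding a constant, so
\begin{equation}\label{eq:mono}
\min_ae_a\le\lme_\tau(q+e)-\lme_\tau(q)\le\max_ae_a .
\end{equation}

We choose $w^N,\dots,w^1$ in this order. Once $w^j$ is chosen, define
\[
\bar\pi(\cdot|x)=\int_0^1\soft\big(t\,\Phi(x)w^j/\tau\big)\,dt,\qquad x\in\cX_j .
\]
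Suppose that $w^{m+1},\dots,w^N$ have been chosen. Then $G=f_{\bar\pi}$ is defined on $\cX_{m+1}$. Each agent acts once in a completion, so on $\cX_{m+1}$
\[
G=\E\big[f_{\pi_{\theta'}}\big],\qquad\text{where }\theta'^{\,j}=t_jw^j/\tau\text{ for }j>m,
\]
and $t_{m+1},\dots,t_N$ are independent and uniform on $[0,1]$. The first $m$ blocks of $\theta'$ play no role here.

Consider the functions $g$ on $\cX_{m+1}$ for which some $w$ with $\|w\|_2\le W$ satisfies $\spn(g(x\,\cdot)-\Phi(x)w)\le\zeta$ for all $x\in\cX_m$. They form a convex set, which is closed because the ball is compact. The set contains every $f_{\pi_{\theta'}}$, so it contains $G$. Let $w^m$ be a corresponding vector. This completes the construction.

Now fix $x\in\cX_m$, and put $q=\Phi(x)w^m$ and $e=G(x\,\cdot)-q$. Then $\spn(e)\le\zeta$. By \eqref{eq:thermo},
\[
G(x)=\langle\bar\pi(\cdot|x),q+e\rangle=\lme_\tau(q)+\langle\bar\pi(\cdot|x),e\rangle .
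\]
The last term lies in $[\min e,\max e]$. Comparing with \eqref{eq:mono} gives $|G(x)-\lme_\tau(G(x\,\cdot))|\le\zeta$.

By \eqref{eq:mono}, $\lme_\tau$ is $1$-Lipschitz in the maximum norm. Since $G=U_\tau$ on $\cX_{N+1}$, backward induction gives $|G-U_\tau|\le(N+1-m)\zeta$ on $\cX_m$. Therefore
\[
\spn(U_\tau(x\,\cdot)-q)\le\zeta+2(N-m)\zeta\le2N\zeta.\qedhere
\]
\end{proof}

\subsection{Analysis of the solver}

Fix a representable $f$. Let $w_\ell^m$ be the vectors given by Lemma~\ref{lem:temp} for $\tau=\tau_\ell$. By \eqref{eq:L}, for all $\ell\le L$ and $x\in\cX_m$,
\begin{equation}\label{eq:miss}
\spn\big(U_{\tau_\ell}(x\,\cdot)-\Phi(x)w_\ell^m\big)\le2N\zeta\le\frac{\tau_\ell}{128N\Gamma}=\frac{Bu_\ell}8 .
\end{equation}

\begin{lemma}[Number of updates]\label{lem:count}
In every run, $\log\det(\Lambda_\ell^m/\lambda)\le d\log(1+4T/\lambda)$, and the pair $(\ell,m)$ is updated at most $2\Gamma/u_\ell^2$ times.
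\end{lemma}

\begin{proof}
Each $\psi$ has norm at most $2$, so $\Lambda_\ell^m\preceq(\lambda+4T)I$. An update multiplies the determinant by $1+\|\psi\|^2_{(\Lambda_\ell^m)^{-1}}>1+u_\ell^2$. Since $u_\ell\le1$, we have $\log(1+u_\ell^2)\ge u_\ell^2/2$.
\end{proof}

\begin{lemma}[Second-order bias]\label{lem:second}
Let $\pi$ be a policy and $0<\tau\le B/H$. For $x\in\cX_m$, let $x=x_m,\dots,x_{N+1}$ be a completion under $\pi$, and define
\[
R(x)=\E\Big[f(x_{N+1})-\tau\sum_{j=m}^N\KL(\pi(\cdot|x_j)\,\|\,\unif)\Big],\qquad D=U_\tau-R .
\]
Then $D=0$ on $\cX_{N+1}$ and $0\le D\le2B$. For $m\le N$,
\[
D(x)=\delta(x)+\langle\pi(\cdot|x),D(x\,\cdot)\rangle,\qquad\delta(x):=\tau\KL\big(\pi(\cdot|x)\,\|\,\soft(U_\tau(x\,\cdot)/\tau)\big).
\]
If $\pi(\cdot|x)=\soft(q/\tau)$, then $\delta(x)\le\spn(U_\tau(x\,\cdot)-q)^2/(8\tau)$.
\end{lemma}

\begin{proof}
The logarithm of the $a$-th entry of $\soft(U_\tau(x\,\cdot)/\tau)$ is $(U_\tau(xa)-U_\tau(x))/\tau-\log|\cA|$. Hence
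\[
\delta(x)=U_\tau(x)-\langle\pi(\cdot|x),U_\tau(x\,\cdot)\rangle+\tau\KL(\pi(\cdot|x)\,\|\,\unif).
\]
Also $R(x)=\langle\pi(\cdot|x),R(x\,\cdot)\rangle-\tau\KL(\pi(\cdot|x)\,\|\,\unif)$. Together these give the recursion, and thus $D\ge0$. Since $U_\tau\le B$ and $R\ge-\tau H\ge-B$, we have $D\le2B$.

For the last claim put $e=(U_\tau(x\,\cdot)-q)/\tau$. Then $\delta(x)/\tau=\log\E\exp(e_a)-\E e_a$, where $a\sim\pi(\cdot|x)$. Hoeffding's lemma bounds this by $\spn(e)^2/8$.
\end{proof}

\paragraph{The good event.}
We use the self-normalized bound of \cite[Theorem~1]{aps}, which reads as follows. Let $(\mathcal G_t)$ be a filtration and let $\psi_t\in\R^d$ be $\mathcal G_t$-measurable. Let $\eta_t$ be $\mathcal G_{t+1}$-measurable, and centered and $\varsigma$-sub-Gaussian given $\mathcal G_t$. Put $\Lambda_t=\lambda I+\sum_{i\le t}\psi_i\psi_i^\top$. Then with probability at least $1-p$, for all $t$,
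\[
\Big\|\sum_{i\le t}\eta_i\psi_i\Big\|_{\Lambda_t^{-1}}^2\le\varsigma^2\big(\log\det(\Lambda_t/\lambda)+2\log(1/p)\big).
\]

Let $\mathcal G_t$ contain everything that happens before the sign $\xi$ of episode $t$ is drawn. Fix $(\ell,m)$. If episode $t$ updates this pair, let $\psi_t,Y_t$ be its data and put $\eta_t=Y_t-\E[Y_t|\mathcal G_t]$. Otherwise put $\psi_t=0$ and $\eta_t=0$. Since $\tau_\ell H\le B$, we have $|Y_t|\le2B$, so we may take $\varsigma=2B$.

Take $p=1/(NT^2)$ and a union bound over the $NL\le NT$ pairs. By Lemma~\ref{lem:count}, with probability at least $1-1/T$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{i\le t}\eta_i\psi_i\Big\|_{\Lambda_t^{-1}}\le2B\sqrt\Gamma\qquad\text{for all }\ell,m,t.
\end{equation}

Call a batch of $M_\ell$ completions of a prefix $z$ \emph{misleading} if none of them escapes, although the escape probability from $z$ exceeds $u_\ell/16$. Given the past, a batch is misleading with probability at most $\exp(-M_\ell u_\ell/16)\le1/(2NT^2)$. There are at most $2NT$ batches.

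Let $\cE$ be the event that \eqref{eq:noise} holds and no batch is misleading. Then $\Pr(\cE)\ge1-2/T$.

\begin{lemma}[Error propagation]\label{lem:conf}
On $\cE$, at the start of every episode and for all $\ell,m$,
\[
\|\hat w_\ell^m-w_\ell^m\|_{\Lambda_\ell^m}\le4B\sqrt\Gamma .
\]
\end{lemma}

\begin{proof}
We use induction over episodes. Initially the left side is at most $\sqrt\lambda\,W=B$. Assume that the claim holds at the start of episodes $1,\dots,t$.

Consider an episode $i\le t$ that updates $(\ell,m)$ at the prefix $x$. Write $\tau=\tau_\ell$ and $u=u_\ell$. Apply Lemma~\ref{lem:second} to the policy $\hat\pi_\ell$ of that episode. The sign, the completion and the observation are fresh, so
\[
\E[Y_i|\mathcal G_i]=R(xa_+)-R(xa_-).
\]

Let $z\in\cX_j$ be $\ell$-known in episode $i$. By \eqref{eq:known}, \eqref{eq:miss} and the induction hypothesis,
\[
\spn\big(U_\tau(z\,\cdot)-\Phi(z)\hat w_\ell^j\big)\le Bu/8+4B\sqrt\Gamma\,u\le5B\sqrt\Gamma\,u .
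\]
Since $B\Gamma u/\tau=1/(16N)$, Lemma~\ref{lem:second} gives
\[
\delta(z)\le\frac{25B^2\Gamma u^2}{8\tau}=\frac{25Bu}{128N}\le\frac{Bu}{4N}.
\]

Unroll the recursion for $D$ from $xa_\pm$, stopping at the first $\ell$-unknown prefix. The last two batches of the search had no escape and were not misleading. Such a prefix is therefore met with probability at most $u/16$, and
\[
0\le D(xa_\pm)\le N\cdot\frac{Bu}{4N}+2B\cdot\frac u{16}=\frac{3Bu}8 .
\]
The bias $b_i=\E[Y_i|\mathcal G_i]-\psi_i^\top w_\ell^m$ equals
\[
\big[U_\tau(xa_+)-U_\tau(xa_-)-\psi_i^\top w_\ell^m\big]-\big[D(xa_+)-D(xa_-)\big].
\]
By \eqref{eq:miss}, $|b_i|\le Bu/8+3Bu/8=Bu/2$.

Let $\Lambda$ be the matrix $\Lambda_\ell^m$ after episode $t$. Summing over the updates of $(\ell,m)$ so far,
\[
\hat w_\ell^m-w_\ell^m=\Lambda^{-1}\Big(\sum_i\eta_i\psi_i+\sum_ib_i\psi_i-\lambda w_\ell^m\Big).
\]
If $\Psi$ has rows $\psi_i^\top$, then $\Psi\Lambda^{-1}\Psi^\top\preceq I$. With Lemma~\ref{lem:count} this gives $\|\sum_ib_i\psi_i\|^2_{\Lambda^{-1}}\le\sum_ib_i^2\le B^2\Gamma/2$. Using \eqref{eq:noise},
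\[
\|\hat w_\ell^m-w_\ell^m\|_\Lambda\le2B\sqrt\Gamma+B\sqrt{\Gamma/2}+B\le4B\sqrt\Gamma.\qedhere
\]
\end{proof}

The next lemma shows that the single pooled vector $\bar w^m$ is accurate at all scales at once.

\begin{lemma}[Pooling]\label{lem:pool}
On $\cE$, at the start of every episode and for every $j\le L$, each $j$-known prefix $x\in\cX_m$ satisfies
\[
\spn\big(F(x\,\cdot)-\Phi(x)\bar w^m\big)\le9H\sqrt{L\Gamma}\,\tau_j .
\]
\end{lemma}

\begin{proof}
We drop the index $m$. By \eqref{eq:FU} and \eqref{eq:miss}, for all $z\in\cX_m$ and $\ell\le L$,
\begin{equation}\label{eq:hard}
\spn\big(F(z\,\cdot)-\Phi(z)w_\ell\big)\le2\tau_\ell H .
\end{equation}
Every $\psi$ stored in $\Lambda_\ell$ is a difference of two features at one prefix. Hence $|\psi^\top(w_\ell-w_L)|\le4\tau_\ell H$. By Lemma~\ref{lem:count},
\[
\|w_\ell-w_L\|_{\Lambda_\ell}\le2\sqrt\lambda\,W+\frac{\sqrt{2\Gamma}}{u_\ell}\,4\tau_\ell H=2B+64\sqrt2\,NH\Gamma^{3/2}B .
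\]
Lemma~\ref{lem:conf} and $H\Gamma\ge1$ now give $\|\hat w_\ell-w_L\|_{\Lambda_\ell}\le100NH\Gamma^{3/2}B$.

By the definition of $\bar w$, we have $\sum_\ell\Lambda_\ell(\hat w_\ell-\bar w)=0$. Therefore
\[
\sum_\ell\|\hat w_\ell-w_L\|_{\Lambda_\ell}^2=\sum_\ell\|\hat w_\ell-\bar w\|_{\Lambda_\ell}^2+\|\bar w-w_L\|_{\bar\Lambda}^2 .
\]
As $\Lambda_j\preceq\bar\Lambda$, it follows that $\|\bar w-w_L\|_{\Lambda_j}\le100\sqrt L\,NH\Gamma^{3/2}B$. At a $j$-known prefix this gives
\[
\spn\big(\Phi(x)(\bar w-w_L)\big)\le100\sqrt L\,NH\Gamma^{3/2}B\,u_j=\tfrac{25}4H\sqrt{L\Gamma}\,\tau_j .
\]
Add \eqref{eq:hard} with $\ell=L$ and use $\tau_L\le\tau_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
Put $c=9NH\sqrt{L\Gamma}$. Using the matrices at the start of episode $t$, define $Z_t(s,\ba)=2c\tau_\ell$, where $\ell$ is the smallest scale at which some prefix of $(s,\ba)$ is unknown. Put $Z_t(s,\ba)=0$ if there is no such scale.

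Let $x_1,\dots,x_N$ be the prefixes of $(s,\ba)$ at which the agents act, and let $q_m=\Phi(x_m)\bar w^m$. We claim that on $\cE$, for every $(s,\ba)$,
\begin{equation}\label{eq:path}
F(s)-f(s,\ba)\le c\tau_L+Z_t(s,\ba)+\sum_{m=1}^N\big(\max_aq_m(a)-q_m(a^m)\big).
\end{equation}
The left side equals $\sum_m[\max_aF(x_ma)-F(x_ma^m)]$, and the $m$-th term is at most
\[
\spn(F(x_m\,\cdot)-q_m)+\max_aq_m(a)-q_m(a^m).
\]
There are three cases.
\begin{itemize}
\item If all prefixes are known at all scales, Lemma~\ref{lem:pool} bounds the sum of the spans by $c\tau_L$.
\item If the smallest unknown scale is $\ell\ge2$, all prefixes are $(\ell-1)$-known. The sum of the spans is then at most $c\tau_{\ell-1}=Z_t(s,\ba)$.
\item If that scale is $1$, then $Z_t(s,\ba)=2c\tau_1\ge B$, and \eqref{eq:path} is trivial.
\end{itemize}
This proves the claim.

For $p=\soft(q/\tau_L)$ we have
\[
\langle p,q\rangle=\lme_{\tau_L}(q)+\tau_L\KL(p\,\|\,\unif)\ge\max_aq(a)-\tau_L\log|\cA| .
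\]
Average \eqref{eq:path} over $\ba\sim\pi_{(t)}(\cdot|s)$ and note that $(c+H)\tau_L\le\eps_0$. On $\cE$ we obtain, for every $s$,
\[
g_{f,\pi_{(t)}}(s)\le\eps_0+h_t(s),\qquad h_t(s):=\E_{\ba\sim\pi_{(t)}(\cdot|s)}Z_t(s,\ba).
\]

It remains to bound $h_t$, and this step does not use $\cE$. Whenever $Z_t(s_t,\ba_t)=2c\tau_\ell$, episode $t$ updates some pair $(\ell,m)$. By Lemma~\ref{lem:count}, in every run,
\[
\sum_{t=1}^TZ_t(s_t,\ba_t)^2\le\sum_{\ell=1}^L\frac{2N\Gamma}{u_\ell^2}\,4c^2\tau_\ell^2=2048\,c^2LN^3\Gamma^3B^2=165888\,L^2N^5H^2\Gamma^4B^2 .
\]
The objects $Z_t$, $\pi_{(t)}$ and $\nu_{(t)}$ are determined before episode $t$. Jensen's inequality therefore gives $\E\|h_t\|_{2,\nu_{(t)}}^2\le\E Z_t(s_t,\ba_t)^2$. Outside $\cE$ we use $g_{f,\pi_{(t)}}\le B$. Hence
\[
\frac1T\sum_{t=1}^T\E\big\|(g_{f,\pi_{(t)}}-\eps_0)_+\big\|_{2,\nu_{(t)}}^2\le\frac{165888\,L^2N^5H^2\Gamma^4B^2+2B^2}{T}\le\eps_1^2 .\qedhere
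\]
\end{proof}

\subsection{The main theorem}

The pointwise inequality in the next proof is the classical one for approximate policy iteration \cite{munos}. Stationarity of both $\nu_*$ and $\nu_{\pi'}$ then reduces all distribution shift to one state ratio.

\begin{lemma}[One-step contraction]\label{lem:step}
Let $\pi,\pi'$ be stationary policies and put $g=g_{Q_\pi,\pi'}$. Then
\[
J(\pi_*)-J(\pi')\le\gamma\big(J(\pi_*)-J(\pi)\big)+B\eps_0+B\bigg\|\frac{d\nu_*}{d\nu_{\pi'}}\bigg\|_{2,\nu_{\pi'}}\|(g-\eps_0)_+\|_{2,\nu_{\pi'}} .
\]
\end{lemma}

\begin{proof}
Let $\cT_\pi V=r_\pi+\gamma P_\pi V$ be the Bellman operator of $\pi$, and write $P'=P_{\pi'}$. By the definition of $g$,
\[
\cT_{\pi'}V_\pi+g=\max_\ba Q_\pi(\cdot,\ba)\ge\max\{V_\pi,\ \cT_{\pi_*}V_\pi\}.
\]
Hence $V_{\pi'}-V_\pi=(I-\gamma P')^{-1}(\cT_{\pi'}V_\pi-V_\pi)\ge-(I-\gamma P')^{-1}g$. It follows that
\[
V_{\pi'}=\cT_{\pi'}V_\pi+\gamma P'(V_{\pi'}-V_\pi)\ge\cT_{\pi_*}V_\pi-(I-\gamma P')^{-1}g .
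\]
Subtracting this from $V_{\pi_*}=\cT_{\pi_*}V_{\pi_*}$ gives
\[
V_{\pi_*}-V_{\pi'}\le\gamma P_{\pi_*}(V_{\pi_*}-V_\pi)+\sum_{j\ge0}\gamma^j(P')^jg .
\]

Integrate against $\nu_*$. Since $\nu_*P_{\pi_*}=\nu_*$, the first term becomes $\gamma(J(\pi_*)-J(\pi))$. Put $h=(g-\eps_0)_+$. By Jensen's inequality and $\nu_{\pi'}P'=\nu_{\pi'}$, we have $\|(P')^jh\|_{2,\nu_{\pi'}}\le\|h\|_{2,\nu_{\pi'}}$. The Cauchy--Schwarz inequality then gives
\[
\E_{\nu_*}(P')^jg\le\eps_0+\|d\nu_*/d\nu_{\pi'}\|_{2,\nu_{\pi'}}\,\|h\|_{2,\nu_{\pi'}} .
\]
Summing over $j$ with weights $\gamma^j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the first $k$ iterations. Then $Q_{\pi_k}$ is a fixed representable function. The state law attached to the returned candidate $\pi_{k+1}$ is $\nu_{k+1}$. Proposition~\ref{prop:solver} therefore shows that $h=(g_{Q_{\pi_k},\pi_{k+1}}-\eps_0)_+$ satisfies $\E\|h\|_{2,\nu_{k+1}}^2\le\eps_1^2$, conditionally and hence unconditionally.

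By Cauchy--Schwarz, $\E[C_{k+1}^0\|h\|_{2,\nu_{k+1}}]\le C\eps_1$. Put $\Delta_k=J(\pi_*)-\E J(\pi_k)$. Lemma~\ref{lem:step} gives
\[
\Delta_{k+1}\le\gamma\Delta_k+B(\eps_0+C\eps_1).
\]
Since $\Delta_0\le B$, we obtain $\Delta_K\le\gamma^KB+B^2(\eps_0+C\eps_1)$. The second inequality of the theorem follows from the orders of $\eps_0,\eps_1$ and from $C\ge1$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) We have $(C_0^N)^2=\sum_s\nu_*(s)^2/(\nu_0(s)|\cA|^{-N})=|\cA|^N(C_0^0)^2$.

(b) Let $\phi(x,a)=1$ if the actions in $xa$ form an initial segment of $\ba_*$, and let $\phi(x,a)=0$ otherwise. Every policy has $Q_\pi=r$. For every $\pi'$, the function $r_{\pi'}$ vanishes on $\cX_{m+1}$ except at the initial segment of $\ba_*$, where its value lies in $[0,1]$. It therefore equals $w\phi$ for some $w\in[0,1]$.

Algorithm~1 of \cite{zhao} starts from zero parameters, and its regression gradients vanish as long as all critic values are zero. Couple its run with the run on the zero reward. In the latter run the policy stays uniform, so each rollout plays $\ba_*$ with probability $|\cA|^{-N}$. The two runs agree unless some rollout does so, and a union bound gives the claim.

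(c) Draw $\ba_*$ uniformly. Run the algorithm on the zero reward, and then draw one more joint action from its output. These at most $n+1$ joint actions are independent of $\ba_*$. They include it with probability at most $(n+1)|\cA|^{-N}$. If they do not, the run on the lock game is identical and the final action earns nothing. This bounds the value on average over $\ba_*$, and hence for some $\ba_*$.

If $\phi\equiv0$, every log-linear policy is uniform, and
\[
\E(Q^{1:m}_{\pi_\theta})^2=|\cA|^{-m}|\cA|^{-2(N-m)}\le|\cA|^{-N}.
\]
With one-hot features, the vector that represents $r_{\pi'}$ on $\cX_{m+1}$ has at most one nonzero entry. That entry lies in $[0,1]$, as in (b).
\end{proof}

\section{Proofs for Section~\ref{sec:off}}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
For $1\le k\le K$, put $g_k=g_{Q_{\sigma_{k-1}},\pi_k}$ and $h_k=(g_k-\eps_0)_+$. Proposition~\ref{prop:solver}, applied conditionally on $\sigma_{k-1}$, gives $\E\|h_k\|_{2,\mu}^2\le\eps_1^2$. By construction,
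\[
V_{\sigma_k}=\max_\ba Q_{\sigma_{k-1}}(\cdot,\ba)-g_k\ge\cT_{\pi_*}V_{\sigma_{k-1}}-g_k .
\]
Hence $V_{\pi_*}-V_{\sigma_k}\le\gamma P_{\pi_*}(V_{\pi_*}-V_{\sigma_{k-1}})+g_k$. Unrolling this at $s_0$ gives
\[
V_{\pi_*}(s_0)-V_{\sigma_K}(s_0)\le\gamma^KB+B\eps_0+\sum_{j=0}^{K-1}\gamma^j\,\E_{\rho_j}h_{K-j}.
\]

We may assume $C_\mu<\infty$. Put $\alpha_j=\gamma^j\rho_j/\mu\ge0$. Then $\sum_j\alpha_j^2\le(\sum_j\alpha_j)^2\le(Bd_*/\mu)^2$. By Cauchy--Schwarz, the last sum above is
\[
\E_\mu\sum_{j=0}^{K-1}\alpha_jh_{K-j}\le BC_\mu\Big(\sum_{k=1}^K\|h_k\|_{2,\mu}^2\Big)^{1/2}.
\]
Its expectation is at most $BC_\mu\sqrt K\,\eps_1$, which proves the bound. For the episode count, take $K=\lceil B\log(2B/\eps)\rceil$ and $T=\tO(C_\mu^2KB^4N^7d^4/\eps^2)$.
\end{proof}

\end{document}
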